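# RATES OF CONVERGENCE AT A FIXED MIXING DISTRIBUTION FOR SUPERSMOOTH LOCATION FAMILIES

Claude

*Autonomous unpublished manuscript*

Consider $n$ iid observations from a location mixture whose known component density is supersmooth of order $r$ and has a moment of some positive order. Over a class of mixing distribution functions $G$ with a bounded moment of order $q>1$, the minimax integrated squared error is of order $1/c_n$, where $c_n=(\log n)^{1/r}$. We ask how much of this difficulty remains when $G$ does not change with $n$. Among the distributions that fit the data, one with the least Gini mean difference has risk $o(1/c_n)$ at every $G$ in the class. For nonincreasing $\varepsilon_n$, a fixed prior on the class can have Bayes risk at least $\varepsilon_n/c_n$ for all large $n$ if and only if $\sum\varepsilon_n/(n\log n)<\infty$. A sequence in the class contiguous to a fixed $G$ can stay at squared distance $\varepsilon_n/c_n$ from it if and only if $\sum\varepsilon_n^2/(n\log n)<\infty$. For the $L^1$ loss we give an upper bound at each $G$, and a matching Bayes lower bound, proportional to the singular continuous mass divided by $c_n$.

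*AMS subject classifications.* Primary 62G05; secondary 62G20, 62C20.

*Key words and phrases.* Mixing distribution, contiguity, Gini mean difference, integral test, superresolution, Riesz product.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are iid with density

$$f(x;G)=\int f_0(x-\theta)\,dG(\theta), \tag{1}$$

where $f_0$ is a known density and $G$ is an unknown distribution function. We estimate $G$ under the loss $\|\hat G-G\|^2=\int(\hat G-G)^2\,d\theta$.

For this loss, Theorem 3(i) of Zhang (1990) bounds the risk of a kernel estimator with no smoothness condition on $G$. In the normal case the bound is $O((\log n)^{-1/2})$. Zhang shows that his normal and Cauchy rates for densities and interval probabilities are optimal by fixing one mixing distribution and finding a distant sequence contiguous to it. He gives no such sequence for Theorem 3(i). Is there one? More generally, how hard can a single mixing distribution be to estimate?

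The rate turns out to be minimax, but no such sequence exists. The reason can be seen in two perturbations of an atom, which Section 4 makes precise.

**EXAMPLE 1 (Normal).** Let $f_0$ be the standard normal density, and let $d$ be a large multiple of $\sqrt{\log n}$. The sample cannot separate mixing distributions whose characteristic functions agree on $[-d,d]$. Suppose that $G$ has a large atom, and a small mass $w$ spread around it on the scale $1/d$.

If the atom is *moved* by $h$, the small mass can be rearranged to restore the characteristic function on $[-d,d]$, provided that $hd$ is at most a small multiple of $w$. If the atom is *split* symmetrically, the same condition is needed only for $(hd)^2$. The two changes produce squared distances of order $w/d$ and $\sqrt w/d$. A fixed $G$ must share its mass among the scales $d=2^j$. The factors multiplying $1/d$ are therefore summable in the first case and square summable in the second.

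We shall prove that no mixing distribution behaves worse than this. Splitting determines the best bound obtainable by contiguity, and moving determines the best bound obtainable from a fixed prior.

We assume throughout that, for some positive $r,\lambda_1,\lambda_2,\Lambda$ and some $0<p\le1$,

$$\Lambda^{-1}e^{-\lambda_1|t|^r}\le|f_0^*(t)|\le\Lambda e^{-\lambda_2|t|^r}\quad\forall\,t,\qquad\int|x|^pf_0(x)\,dx<\infty, \tag{2}$$

where $f_0^*$ is the characteristic function of $f_0$. This covers the normal family ($r=2$) and the Cauchy family ($r=1$), but not the double exponential family. For fixed $q>1$ and $M>0$, and for $n\ge3$ and $j\ge0$, put

$$\mathscr G=\Big\{G:\int|\theta|^q\,dG\le M\Big\},\qquad c_n=(\log n)^{1/r},\qquad B_j=\{n:2^j\le c_n<2^{j+1}\}. \tag{3}$$

Section 2 compares distributions with nearly the same low frequencies. Section 3 gives the estimator and its risk. Section 4 contains the lower bounds and the two integral tests, which are illustrated in Table 1. Section 5 treats the $L^1$ loss.

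**TABLE 1**

*Possible lower bounds, valid for all large $n$, for the squared $L^2$ loss on $\mathscr G$*

| Family | Minimax rate | Candidate bound | By contiguity to a fixed $G$ | By a fixed prior |
|---|---|---|---|---|
| Normal | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}(\log\log n)^{-a}$ | iff $a>1/2$ | iff $a>1$ |
| Cauchy | $(\log n)^{-1}$ | $(\log n)^{-1}(\log\log n)^{-a}$ | iff $a>1/2$ | iff $a>1$ |

Minimax rates for deconvolution go back to Carroll and Hall (1988), Zhang (1990) and Fan (1991). Integrated losses for distribution functions were studied by Edelman (1988) and Hall and Lahiri (2008). Wasserstein losses, which include the $L^1$ loss, were studied by Dedecker and Michel (2013) and Dedecker, Fischer and Michel (2015). Results that exploit atoms use additional structure, such as finite support [Heinrich and Kahn (2018), Zhang and Volgushev (2026)] or one atom at a known point together with a smooth density [Gugushvili, van Es and Spreij (2011)]. To our knowledge, the rates possible at an arbitrary fixed $G$ have not been determined before.

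The distinction between fixed and moving parameters is familiar elsewhere. Birgé (1986) and Antos, Györfi and Kohler (2000) obtain lower bounds at a fixed parameter by perturbing it on infinitely many scales, and we use the same device. Brown, Low and Zhao (1997) show that a nonparametric estimator can be superefficient at every point. Heinrich and Kahn (2018) separate pointwise from uniform rates for finite mixtures.

That positivity permits resolution beyond a frequency cutoff is known for sparse measures; see Donoho, Johnstone, Hoch and Stern (1992) and Morgenshtern and Candès (2016). Theorem 1 is an inequality of this kind with no sparsity or separation condition. Our estimator combines the Kolmogorov fit of Deely and Kruse (1968) with Donoho's (1988) idea of minimizing a functional over a Kolmogorov neighborhood.

We identify a distribution function with its measure, write $\delta_a$ for the unit mass at $a$, and put $H^*(t)=\int e^{it\theta}dH(\theta)$, with the same notation for integrable functions. The $L^1$ norm is $\|\cdot\|_1$. The distribution function of (1) is $F(\cdot;G)$, and $F_n$ is the empirical distribution function. We set $\mu_a(G)=(\int|\theta|^a\,dG)^{1/a}$ and $q'=\min(q,2)$. The letter $C$ denotes finite constants depending at most on $f_0$, $q$ and $M$. A maximum over an empty set is zero.

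## 2. Distributions with nearly the same low frequencies

Let $\theta$ and $\theta'$ be independent with distribution $G$. Define

$$\Gamma(G)=\int G(1-G)\,d\theta=\tfrac12E|\theta-\theta'|,\qquad S_c(G)=E\,s(c(\theta-\theta')),\qquad s(x)=\frac{|x|}{(1+|x|)^3}.$$

Thus $\Gamma$ is half of Gini's mean difference, while $S_c(G)$ measures the chance that two draws are at a distance comparable to $1/c$. Ties contribute nothing to $S_c$.

We have $s(\alpha x)\le\alpha^{-2}s(x)$ for $0<\alpha\le1$ and $s(\alpha x)\le2s(x)$ for $1\le\alpha\le2$. Also $\sum_js(2^jx)\le4$, since $s(x)\le\min(|x|,x^{-2})$. Hence every $G$ satisfies

$$S_{\alpha c}(G)\le\alpha^{-2}S_c(G)\quad(0<\alpha\le1),\qquad\sum_j\max_{n\in B_j}S_{c_n}(G)\le8. \tag{4}$$

**THEOREM 1.** *Let $G$ and $H$ be distribution functions with finite means, let $c>0$, and put $\eta=\sup_{|t|\le c}|G^*(t)-H^*(t)|$.*

(i) $c\|G-H\|^2\le C\big[S_c(G)+S_c(H)+\eta+c\eta(\mu_1(G)+\mu_1(H))\big]$.

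(ii) $S_c(H)\le C[S_c(G)+\eta]^{1/2}$.

(iii) *If $\Gamma(H)\le\Gamma(G)$ and $\mu_{q'}(G)<\infty$, then* $S_c(H)\le C\big[S_c(G)+c\,\mu_{q'}(G)\,\eta^{1-1/q'}\big]$.

*The constants in* (i) *and* (ii) *are absolute, and that in* (iii) *depends only on $q$.*

When $\eta=0$, the theorem bounds $c\|G-H\|^2$ by $CS_c(G)^{1/2}$. If in addition $H$ is no more dispersed than $G$, the square root disappears.

**PROOF.** By a change of scale we may take $c=1$. We use the kernel given as an example by Zhang (1990),

$$k(x)=\frac{3}{8\pi}\Big(\frac{\sin(x/4)}{x/4}\Big)^4.$$

It is a symmetric density. Its transform is a cubic B-spline supported on $[-1,1]$, and is nonnegative, continuously differentiable and nonincreasing on $[0,1]$. Since $\sin^4(x/4)$ is periodic and $k>0$ on $[-2\pi,2\pi]$,

$$\kappa(x):=(k*k)(x)\asymp(1+|x|)^{-4},\qquad\bar K(x):=\int_{|z|>|x|}k(z)\,dz\asymp(1+|x|)^{-3}. \tag{5}$$

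Write $\langle u;G,H\rangle=\iint u(\theta-\theta')\,dG(\theta)\,dH(\theta')$. If $u$ is continuous and integrable and $u^*$ vanishes outside $[-1,1]$, then Fourier inversion gives

$$\sup_y\Big|\int u(\theta-y)\,d(G-H)(\theta)\Big|\le\|u\|_1\,\eta/\pi. \tag{6}$$

(i) Put $D=G^*-H^*$, so that $2\pi\|G-H\|^2=\int|D|^2t^{-2}dt$. With $\mu=\mu_1(G)+\mu_1(H)$,

$$\int_{|t|\le1}|D|^2t^{-2}\,dt\le\int\min(\eta^2t^{-2},\mu^2)\,dt=4\eta\mu. \tag{7}$$

For the other frequencies let $\gamma(x)=|x|\kappa(x)$, which is at most $Cs(x)$ by (5). The transform of $|x|e^{-a|x|}$ tends to $-2/t^2$ as $a\downarrow0$, uniformly away from $t=0$. Therefore, for $|t|>1$,

$$-\gamma^*(t)=\frac1\pi\int_{-1}^1\frac{\kappa^*(v)}{(t-v)^2}\,dv\ge\frac{2\kappa(0)}{t^2}.$$

The last step is Jensen's inequality, since $\kappa^*=(k^*)^2$ is even and nonnegative. The function $\gamma^*$ is bounded and $O(t^{-2})$, and $\gamma\ge0$. Thus

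$$-2\langle\gamma;G,H\rangle\le\langle\gamma;G-H,G-H\rangle=\frac1{2\pi}\int\gamma^*|D|^2\,dt\le C\eta^2-\frac{\kappa(0)}\pi\int_{|t|>1}\frac{|D|^2}{t^2}\,dt.$$

In view of (7) and $\eta\le2$, it remains to show that

$$\langle\gamma;G,H\rangle\le\langle\gamma;G,G\rangle+\langle\gamma;H,H\rangle+C\eta. \tag{8}$$

For real $y$ define $dG_y(\theta)=k(\theta-y)\,dG(\theta)$ and

$$m_G=\int dG_y,\qquad l_G=\int(\theta-y)\,dG_y,\qquad v_G=\int|\theta-y|\,dG_y,$$

and likewise for $H$. Let $I_y(G,H)=\iint|\theta-\theta'|\,dG_y(\theta)\,dH_y(\theta')$. Then $\int I_y(G,H)\,dy=\langle\gamma;G,H\rangle$.

Suppose that $m_Gm_H>0$. The center of mass of $G_y$ is $y+l_G/m_G$. Put $e_G=\int|\theta-y-l_G/m_G|\,dG_y$. Then $e_G\le2v_G$, and $m_Ge_G\le I_y(G,G)$ by Jensen's inequality. The triangle inequality through the two centers of mass gives

$$I_y(G,H)\le m_He_G+m_Ge_H+|m_Hl_G-m_Gl_H|.$$

By (6), applied to $k(x)$ and $xk(x)$, both $|m_G-m_H|$ and $|l_G-l_H|$ are at most $C\eta$. Hence

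$$I_y(G,H)\le I_y(G,G)+I_y(H,H)+C\eta(m_G+v_G+v_H).$$

This also holds when $m_Gm_H=0$, because the left side is then zero. The integral of $m_G+v_G+v_H$ over $y$ is $1+2\int|x|k(x)\,dx$, so (8) follows.

(ii) Let $u(x)=x^2\kappa(x)$. By (5), $s^2\le Cu$ and $u\le Cs$. Moreover (6) applies to $u$. Thus

$$S_1(H)^2\le\langle s^2;H,H\rangle\le C\langle u;H,H\rangle\le C\langle u;G,G\rangle+C\eta\le C[S_1(G)+\eta].$$

(iii) Write $|x|=|x|\bar K(x)+b(x)$. The first term is comparable to $s(x)$ by (5). Fourier inversion and integration by parts give

$$b(x)=\frac2\pi\int_0^1k^*(t)\,\frac{x\sin tx}{t}\,dt=\frac2\pi\int_0^1(1-\cos tx)\frac{\omega(t)}{t^2}\,dt,$$

where $\omega(t)=k^*(t)-t(k^*)'(t)$ is bounded and nonnegative. Since $\Gamma(H)\le\Gamma(G)$,

$$\langle|x|\bar K;H,H\rangle-\langle|x|\bar K;G,G\rangle\le\langle b;G,G\rangle-\langle b;H,H\rangle=\frac2\pi\int_0^1\big(|H^*|^2-|G^*|^2\big)\frac{\omega(t)}{t^2}\,dt.$$

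The difference $|H^*|^2-|G^*|^2$ is at most $2\eta$. It is also at most

$$1-|G^*(t)|^2=E[1-\cos t(\theta-\theta')]\le8(t\mu_{q'}(G))^{q'}.$$

Integrating the smaller of these two bounds against $t^{-2}$ gives $C\mu_{q'}(G)\eta^{1-1/q'}$. □

## 3. Estimating mixing distributions by least dispersion

Theorem 1(iii) suggests choosing the least dispersed distribution compatible with the data. Let $\hat G_n$ minimize $\Gamma(H)$ over all distribution functions $H$ such that $\mu_1(H)\le n$ and

$$\sup_x|F(x;H)-F_n(x)|\le\sqrt{(\log n)/n}. \tag{9}$$

If there is no such $H$, put $\hat G_n=\delta_0$. The feasible set is weakly compact and $\Gamma$ is lower semicontinuous, so a minimizer exists, and we take a measurable one. The definition involves no bandwidth and does not use $q$ or $M$. It is a concave minimization problem, and we make no claim about its computational cost.

**THEOREM 2.** *Suppose that* (2) *holds. There is a constant $\beta>0$ such that*

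$$c_nE_G\|\hat G_n-G\|^2\le C\big[S_{c_n}(G)+n^{-\beta}\big],\qquad\forall\,G\in\mathscr G,\ n\ge3. \tag{10}$$

*Consequently,*

$$\sup_{G\in\mathscr G}\ \sum_j\max_{n\in B_j}c_nE_G\|\hat G_n-G\|^2<\infty, \tag{11}$$

*and the risk is $o(1/c_n)$ at every $G\in\mathscr G$. For each such $G$, the series in* (11) *with the expectation removed converges almost surely.*

**REMARK.** The kernel estimator in Theorem 3(i) of Zhang (1990) does not have risk $o(1/c_n)$ at any $G$ with an atom. Let $d$ be its frequency cutoff and $\bar g$ its derivative before clipping to $[0,1]$. The condition on $d$ in that theorem gives $d=O(c_n)$ by (2), and $E\|\bar g\|^2=O(d)$ by Plancherel's identity. Suppose that $G$ has mass $m>0$ at $a$, and let $h$ be a small multiple of $m^2/d$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $1/2$ the estimator varies by at most $m/2$ on $[a-h,a+h]$. Its absolute errors at $a-x$ and $a+x$ then add up to at least $m/2$ for $0<x<h$, so its loss is at least $hm^2/8$.

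Faster rates follow when near ties are rare, however common exact ties may be. For $0\le\alpha\le1$ and $L>0$ let

$$\mathscr G(\alpha,L)=\big\{G\in\mathscr G:P\{0<|\theta-\theta'|\le h\}\le Lh^\alpha\ \ \forall\,h>0\big\},$$

so that $\mathscr G(0,1)=\mathscr G$. Summing over the ranges $2^{i-1}<c|\theta-\theta'|\le2^i$, $i\in\mathbb Z$, gives

$$S_c(G)\le CLc^{-\alpha},\qquad G\in\mathscr G(\alpha,L). \tag{12}$$

**EXAMPLE 1 (Normal, continuation).** The risk of $\hat G_n$ is $o((\log n)^{-1/2})$ at every $G$ with a moment of order greater than one. Suppose in addition that $G$ consists of a bounded density and finitely many atoms at unknown points. Then (12) holds with $\alpha=1$, and the risk is $O(1/\log n)$. This is the rate obtained in Theorem 3(ii) of Zhang (1990) for square integrable densities. With even one atom present, the risk of the kernel estimator is at least of order $(\log n)^{-1/2}$.

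**EXAMPLE 2 (Cauchy).** Theorem 2 does not require $f_0$ to have a mean. For the Cauchy density the risk is $O(1/\log n)$ uniformly on $\mathscr G$, and $o(1/\log n)$ at each of its members.

**PROOF OF THEOREM 2.** It suffices to consider large $n$. Let $A_n$ be the event that $H=G$ satisfies (9). The inequality $P\{\sup|F_n-F|>x\}\le2e^{-2nx^2}$ of Massart (1990) gives $P_G(A_n^c)\le2n^{-2}$.

On $A_n$ we have $\Gamma(\hat G_n)\le\Gamma(G)\le C$ and $\sup_x|F(x;\hat G_n)-F(x;G)|\le n^{-1/3}$. Lemma 1 in the Appendix shows that $\mu_1(\hat G_n)\le C$, and that Theorem 1 applies with $c=\alpha_0c_n$ and $\eta\le n^{-\beta_0}$. Parts (i) and (iii), together with (4), yield

$$c_n\|\hat G_n-G\|^2\le C[S_{c_n}(G)+n^{-\beta}]\quad\text{on }A_n,$$

where $\beta=\beta_0(1-1/q')/2$. On $A_n^c$ the loss is at most $\|\hat G_n-G\|_1\le n+C$. This proves (10). Since $n\ge\exp(2^{jr})$ on $B_j$, (11) follows from (4). The last assertion follows from the Borel–Cantelli lemma. □

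## 4. Lower bounds at a fixed mixing distribution

Both lower bounds start from an atom surrounded by mass on every scale. Let $g_0$ be the density proportional to $(1+|x|)^{-q-2}$. Let $\psi$ be an even Schwartz function with $0\le\psi^*\le1$, $\psi^*=1$ on $[-1,1]$, and $\psi^*=0$ outside $[-2,2]$. Put $g_j(x)=2^jg_0(2^jx)$ and $\psi_j(x)=2^j\psi(2^jx)$. There is a constant $C_0\ge\max(1,\|\psi\|)$ such that

$$\sup_{|z|\le1}\big(|\psi'(x+z)|+|\psi''(x+z)|\big)\le C_0g_0(x),\qquad g_i*g_j\le C_0g_j\quad(i\ge j). \tag{13}$$

For the second inequality we may take $j=0$. The convolution is at most $g_0(0)$ everywhere, and at most $g_0(x/2)+g_i(x/2)\le Cg_0(x)$ for $|x|>1$. Set $\tau=(5C_0)^{-2}$.

We shall use weights $w_j\ge0$, $j\ge0$, whose sum $w$ is at most $1/4$. Every distribution constructed in this section has $q$th absolute moment at most $C(w+w^{q/2})$. We always take $w$ so small that these distributions belong to $\mathscr G$.

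Lemma 2 in the Appendix provides an integer $j_0$ with the following property. Let $n\in B_j$ and $J=j+j_0$. If two mixing distributions have the same characteristic function on $[-2^J,2^J]$, then the two laws of the sample differ by at most $C/n$ in total variation.

### 4.1. Contiguous sequences

Call $\{G_n\}$ contiguous to $G$ if the product densities $\prod_{i\le n}f(x_i;G_n)$ and $\prod_{i\le n}f(x_i;G)$ form contiguous sequences.

**THEOREM 3.** *Suppose that* (2) *holds.*

(i) *If $G$ and all $G_n$ belong to $\mathscr G$ and $\{G_n\}$ is contiguous to $G$, then*

$$\sum_j\max_{n\in B_j}\big(c_n\|G_n-G\|^2\big)^2<\infty.$$

(ii) *Let $b_j\ge0$ and $\sum b_j^2<\infty$. There are $G\in\mathscr G$ and a sequence $\{G_n\}\subset\mathscr G$ contiguous to it such that $c_n\|G_n-G\|^2\ge b_j$ for all large $j$ and all $n\in B_j$.*

**PROOF.** (i) The Hellinger distance between $f(\cdot;G_n)$ and $f(\cdot;G)$ is $O(n^{-1/2})$. Otherwise the affinity of the product densities would tend to zero along a subsequence, contradicting contiguity. Hence Lemma 1 applies to $G$ and $G_n$ for large $n$. Parts (i) and (ii) of Theorem 1, and $S_c\le1$, give

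$$\big(c_n\|G_n-G\|^2\big)^2\le C[S_{c_n}(G)+n^{-\beta_0}]$$

for large $n$. Now use (4).

(ii) Choose positive weights with $b_j^2/w_{j+j_0}\to0$, and put

$$G=(1-w)\delta_0+\sum_iw_ig_i.$$

For $n\in B_j$ let $J=j+j_0$ and $h=\tau2^{-J}\sqrt{w_J}$, and define

$$\nu=\tfrac12(\delta_h+\delta_{-h})-\delta_0,\qquad G_n=G+\tfrac12(\nu-\nu*\psi_J).$$

By Taylor's formula and (13), $|\nu*\psi_J|\le C_0(2^Jh)^2g_J\le w_Jg_J$. Thus $G_n$ is a probability measure. Its characteristic function equals $G^*$ on $[-2^J,2^J]$, so the sequence is contiguous to $G$.

The function $N(x)=\nu((-\infty,x])$ has $\|N\|^2=h/2$ and $\|N\|_1=h$. Therefore

$$\|N*\psi_J\|\le h2^{J/2}\|\psi\|\le\sqrt h/5,\qquad\|G_n-G\|^2=\tfrac14\|N-N*\psi_J\|^2\ge h/16.$$

Hence $c_n\|G_n-G\|^2\ge\tau2^{-j_0-4}\sqrt{w_J}$, which exceeds $b_j$ for large $j$. □

### 4.2. Fixed priors

A contiguous sequence forces a large risk at $G$ or at $G_n$, and Theorem 2 shows that an estimator can favor the fixed member of the pair. To force a large risk at a fixed distribution, we draw it once from a prior $\Pi$. Let $P_\Pi$ be the joint law of $G$ and the observations.

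**THEOREM 4.** *Suppose that* (2) *holds, $b_j\ge0$ and $\sum b_j<\infty$. There is a prior $\Pi$ on $\mathscr G$, carried by distributions consisting of one atom and a density, such that*

$$\lim_{j\to\infty}\ \max_{n\in B_j}\ \sup_{\tilde G_n}P_\Pi\big\{c_n\|\tilde G_n-G\|^2\le b_j\big\}=0,$$

*where the supremum is over all estimators.*

**REMARKS.** (1) Fix a sequence of estimators, and let $p_n(G)$ be the $P_G$-probability of the displayed event. By Fatou's lemma, $\liminf_NN^{-1}\sum_{n\le N}p_n(G)=0$ for $\Pi$-almost every $G$. At each such $G$ the risk is at least $b_j/(2c_n)$ on a set of sample sizes of upper density one.

(2) The $b_j$ need not be monotone. By letting them vanish off a sparse set, we see that $o(1/c_n)$ in Theorem 2 cannot be replaced, for any estimator, by $O(\varepsilon_n/c_n)$ with one sequence $\varepsilon_n\to0$ serving all $G\in\mathscr G$.

**PROOF.** We move the atom independently on each scale. The mass on finer scales has to travel with it. Let $\xi_j$ be independent and uniform on $[0,h_j]$, where $h_j=\tau w_j2^{-j}$. Put $a_j=\sum_{i<j}\xi_i$ for $0\le j\le\infty$, and

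$$R_j=(1-w)\delta_0+\sum_{i>j}w_ig_i,\qquad u_j=(\delta_{\xi_j}-\delta_0)*\psi_j*R_j.$$

Then $\int u_j=0$, and by (13)

$$|u_j|\le C_02^j\xi_j\,(g_j*R_j)\le C_0^2\tau w_jg_j\le w_jg_j.$$

Hence

$$G_\xi=(1-w)\delta_{a_\infty}+\sum_j\delta_{a_j}*(w_jg_j-u_j) \tag{14}$$

is a probability measure. Let $\Pi$ be its law.

Let $G^{(J)}$ be obtained from (14) by setting $\xi_i=0$ for all $i\ge J$. Then $G^{(J)}\to G_\xi$ weakly, and

$$G^{(J+1)}-G^{(J)}=\delta_{a_J}*(\delta_{\xi_J}-\delta_0)*R_J*(\delta_0-\psi_J).$$

The transform of the right side vanishes on $[-2^J,2^J]$. Summing these differences from $J$ on shows that $G_\xi$ and $G^{(J)}$ have the same characteristic function on $[-2^J,2^J]$.

Let $n\in B_j$ and $J=j+j_0$. At a cost of $C/n$ in probability, we may generate the sample from $G^{(J)}$ in place of $G_\xi$. The variable $\xi_J$ is then independent of the sample and the other $\xi_i$ jointly. Condition on the latter variables and on the sample.

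Two values of $\xi_J$ at distance $\ell$ give distributions whose atoms, each of mass at least $3/4$, are at distance $\ell$. Between the atoms the two distribution functions differ by at least $1/2$, so their squared distance is at least $\ell/4$. The values of $\xi_J$ for which $\|\tilde G_n-G_\xi\|^2\le x$ therefore form a set of diameter at most $16x$. Consequently, whenever $w_J>0$,

$$P_\Pi\{\|\tilde G_n-G\|^2\le x\}\le16x/h_J+C/n. \tag{15}$$

Choose positive weights with $b_j/w_{j+j_0}\to0$, and take $x=b_j/c_n\le b_j2^{-j}$. □

**COROLLARY 1.** *Suppose that* (2) *holds, and let $\varepsilon_n\ge0$ be nonincreasing.*

(i) *There are $G\in\mathscr G$ and $\{G_n\}\subset\mathscr G$ contiguous to $G$ with $\|G_n-G\|^2\ge\varepsilon_n/c_n$ for all large $n$ if and only if*

$$\sum_n\frac{\varepsilon_n^2}{n\log n}<\infty.$$

(ii) *There is a prior on $\mathscr G$, not depending on $n$, whose Bayes risk is at least $\varepsilon_n/c_n$ for all large $n$ if and only if*

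$$\sum_n\frac{\varepsilon_n}{n\log n}<\infty.$$

**PROOF.** We have $\sum_{n\in B_j}(n\log n)^{-1}\to r\log2$. By monotonicity, the two conditions are equivalent to $\sum b_j^2<\infty$ and $\sum b_j<\infty$, respectively, where $b_j=\max_{B_j}\varepsilon_n$. Part (i) is then Theorem 3. In part (ii), sufficiency follows from Theorem 4 applied to $2b_j$. Necessity follows on integrating the series in (11) against the prior. □

The same construction on a single scale shows that $\hat G_n$ attains the minimax rate on all the classes $\mathscr G(\alpha,L)$ at once.

**COROLLARY 2.** *Suppose that* (2) *holds. For fixed $0\le\alpha\le1$ and $L>0$,*

$$\inf_{\tilde G_n}\sup_{G\in\mathscr G(\alpha,L)}E_G\|\tilde G_n-G\|^2\asymp c_n^{-1-\alpha}\qquad(n\to\infty),$$

*and $\hat G_n$ attains this order. In particular, the minimax risk on $\mathscr G$ is of order $1/c_n$.*

**PROOF.** The upper bound follows from (10) and (12). For the lower bound let $n\in B_j$ and $J=j+j_0$. Take $w_J=\tau'2^{-\alpha J}$ and all other weights zero. The continuous part of (14) has mass $w_J$ and density at most $C2^Jw_J$. Thus

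$$P\{0<|\theta-\theta'|\le h\}\le Cw_J\min(1,2^Jh)\le C\tau'h^\alpha,$$

and $G_\xi\in\mathscr G(\alpha,L)$ for a small constant $\tau'>0$. Apply (15) with $x=h_J/64$. □

**EXAMPLES 1 AND 2 (continuation).** Taking $\varepsilon_n=(\log\log n)^{-a}$ in Corollary 1 gives Table 1. For $1/2<a\le1$ the candidate bound can be established by contiguity to a fixed $G$, although no fixed prior has so large a Bayes risk for all large $n$.

## 5. The $L^1$ loss

Under the $L^1$ loss, which is the Wasserstein distance of order one, a fixed prior can have Bayes risk of the full order $1/c_n$. This is due entirely to singular continuous distributions. Let $\sigma(G)$ be the mass of the singular continuous part in the Lebesgue decomposition of $G$.

Let $Z$ have density $k$ and be independent of $\theta\sim H$, and put $Y=\theta+Z/c$. Define

$$m_H(y)=\int k(c(\theta-y))\,dH(\theta),\qquad l_H(y)=\int c(\theta-y)k(c(\theta-y))\,dH(\theta).$$

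Then $Y$ has density $cm_H$, and $E(Z\mid Y)=-l_H(Y)/m_H(Y)$. Let $T_cH$ be the distribution of the regularized posterior mean

$$Y+z_H(Y)/c,\qquad z_H=l_H/(m_H+1/c).$$

Choose measurably any $H_n\in\mathscr G$ satisfying (9), with $H_n=\delta_0$ if there is none. Our estimator is $\check G_n=T_cH_n$ with $c=\alpha_0c_n$, where $\alpha_0$ is given by Lemma 1.

**THEOREM 5.** *Suppose that* (2) *holds. There is a constant $K$, depending only on $f_0$, with the following properties.*

(i) *For every $G\in\mathscr G$,*

$$\limsup_{n\to\infty}c_nE_G\|\check G_n-G\|_1\le K\sigma(G).$$

(ii) *For every $0<\sigma\le1$ there is a prior $\Pi$ on $\{G\in\mathscr G:\sigma(G)=\sigma\}$ such that*

$$\liminf_{n\to\infty}c_n\inf_{\tilde G_n}E_\Pi\|\tilde G_n-G\|_1\ge\sigma/K.$$

Thus one estimator has $L^1$ risk $o(1/c_n)$ at every member of $\mathscr G$ that is discrete, absolutely continuous, or a mixture of the two. The prior in (ii) applies the cosine perturbation of Zhang (1990, Section 4.2) at infinitely many frequencies, which produces a Riesz product. The proof is in the Appendix.

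## APPENDIX

**LEMMA 1.** *Under* (2) *there are $0<\alpha_0\le1$ and $0<\beta_0<1$, depending only on $f_0$, such that the following holds for all large $n$, uniformly in $G\in\mathscr G$. If $H$ is a distribution function with $\sup_x|F(x;H)-F(x;G)|\le n^{-1/3}$, then*

$$\sup_{|t|\le\alpha_0c_n}|G^*(t)-H^*(t)|\le n^{-\beta_0},\qquad\mu_1(H)\le C+2\Gamma(H).$$

**PROOF.** Put $\Delta=n^{-1/3}$. We have $P_G\{|X|>L\}\le CL^{-p}$, and hence $P_H\{|X|>L\}\le CL^{-p}+2\Delta$. Integration by parts on $[-L,L]$ gives

$$|f_0^*(t)|\,|G^*(t)-H^*(t)|\le CL^{-p}+4\Delta+2L|t|\Delta.$$

For $L=n^{1/6}$ the right side is at most $C(1+|t|)n^{-p/6}$. Choose $\alpha_0$ with $\lambda_1\alpha_0^r\le p/12$. Then $1/|f_0^*(t)|\le\Lambda n^{p/12}$ for $|t|\le\alpha_0c_n$, and we may take $\beta_0=p/13$.

Next fix $L$ so that $P_G\{|X|\ge L\}\le1/8$ for all $G\in\mathscr G$, including $G=\delta_0$. Let $a$ be a median of $H$. If $a>2L$, then $P_H\{X>L\}\ge7/16>1/8+\Delta$ for large $n$, a contradiction. In the same way $a\ge-2L$. Finally,

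$$\int|\theta-a|\,dH=\int\min(H,1-H)\,d\theta\le2\Gamma(H).\qquad\square$$

**LEMMA 2.** *Under* (2) *there is an integer $j_0\ge2$, depending only on $f_0$, with the following property. If $n\in B_j$, $J=j+j_0$ and $G^*=H^*$ on $[-2^J,2^J]$, then $\|f(\cdot;G)-f(\cdot;H)\|_1\le Cn^{-2}$. The two laws of the sample therefore differ by at most $C/n$ in total variation.*

**PROOF.** Put $u=f_0-f_0*\psi_{J-1}$. Since $\psi_{J-1}^*(G^*-H^*)=0$, the difference of the mixture densities is $\int u(x-\theta)\,d(G-H)(\theta)$. Its $L^1$ norm is at most $2\|u\|_1$. By (2), $\int|x|^p|u(x)|\,dx\le C$ and

$$\|u\|^2\le\int_{|t|>2^{J-1}}|f_0^*(t)|^2\,dt\le C\exp\big(-\lambda_22^{(j_0-2)r}\log n\big).$$

Also $\|u\|_1\le\sqrt{2L}\,\|u\|+CL^{-p}$. Take $L=n^{2/p}$ and $j_0$ sufficiently large. □

**PROOF OF THEOREM 5.** (i) We first replace $H_n$ by $G$. The loss of $\check G_n$ is bounded by $C$, so we may work on the event $A_n$ in the proof of Theorem 2. Write $H=H_n$ and $\eta=n^{-\beta_0}$, and let $n$ be so large that $c\ge1$.

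By Lemma 1 and (6), $|m_H-m_G|+|l_H-l_G|\le C\eta$. These four functions are bounded by an absolute constant. Hence $|z_H|+|z_G|\le Cc$ and $|z_H-z_G|\le Cc^2\eta$. For a function $\phi$ with Lipschitz constant one and $\phi(0)=0$,

$$\int\phi\,dT_cH=\int c\,m_H(y)\,\phi(y+z_H(y)/c)\,dy.$$

Split this integral at $|y|=L$, and use $E|Y|^{q'}\le C$ under both $G$ and $H$. Taking the supremum over $\phi$ gives

$$\|T_cH-T_cG\|_1\le C(c^2\eta L^2+L^{1-q'}).$$

For $L=\eta^{-1/3}$ this is $o(1/c)$. It now suffices to prove that, for fixed $G$,

$$\limsup_{c\to\infty}c\|T_cG-G\|_1\le2\sigma(G)E|Z|. \tag{16}$$

Let $\theta\sim G$ and $V=E(Z\mid Y)$. Then $z_G(Y)=-\rho V$, where $\rho=m_G(Y)/(m_G(Y)+1/c)\in[0,1]$. For a Borel set $D$ write $I_D=I\{\theta\in D\}$ and $\pi_D=E(I_D\mid Y)$. The indicator of $D$ can be approximated in $L^2(G)$ by bounded continuous functions, and $Y\to\theta$. Since $\pi_D$ is the best predictor of $I_D$ from $Y$, it follows that $E(I_D-\pi_D)^2\to0$. Also $V\pi_D=E(Z\pi_D\mid Y)$ and $EV^2\le EZ^2<\infty$. The Cauchy–Schwarz inequality therefore gives

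$$E\,|VI_D-E(ZI_D\mid Y)|\to0. \tag{17}$$

Given $\varepsilon>0$, partition the line into a set $D_1$, a finite set $D_2$ of atoms, and a set $D_3$. Choose them so that the restriction $G_1$ of $G$ to $D_1$ is its absolutely continuous part, with density $g$, and $G(D_3)\le\sigma(G)+\varepsilon$. Write $u_{(c)}(x)=cu(cx)$. Coupling the three parts separately, we obtain

$$c\|T_cG-G\|_1\le c\|G_1*k_{(c)}-G_1\|_1+E|V|I_{D_1}+E|Z-\rho V|I_{D_2}+E(|Z|+|V|)I_{D_3}. \tag{18}$$

If $u$ is integrable with integral zero, then $\|g*u_{(c)}\|_1\to0$, by the continuity of translation in $L^1$. The first term on the right of (18) has this form with $u(x)=\int_{-\infty}^xk-I\{x\ge0\}$. By (17), the second has this form up to $o(1)$, with $u(x)=xk(x)$. Both tend to zero.

For an atom $D=\{a\}$ we have $ZI_D=c(Y-a)I_D$, so that $I_DE(ZI_D\mid Y)=Z\pi_DI_D$. Thus (17) gives $E|V-Z|I_D\to0$. On $\{\theta=a\}$ we also have $m_G(Y)\ge G(\{a\})k(Z)$, so that $\rho\to1$ almost surely there. The third term therefore tends to zero.

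By (17) and the independence of $Z$ and $\theta$, the fourth term is at most $2G(D_3)E|Z|+o(1)$. Letting $\varepsilon\downarrow0$ proves (16).

(ii) Choose a probability density $g$ in the Schwartz class with $\int|\theta|^qg<M$ and with $g^*$ supported in some interval $[-B,B]$. For independent fair signs $\zeta_i$, let $Q_\zeta$ be the periodic measure on the line defined by the Riesz product

$$\prod_{i\ge i_1}\big(1+\zeta_i\cos(4^i\theta)\big).$$

This measure is nonnegative, has no atoms, and is singular [Zygmund (1959), Chapter V, Section 7]. Its Fourier coefficient at a finite sum $\sum e_i4^i$, with $e_i\in\{-1,0,1\}$, is $\prod(\zeta_i/2)^{|e_i|}$. All its other coefficients vanish.

Take $4^{i_1}>6B$. Then $g\,dQ_\zeta$ is a probability measure, and for $I\ge i_1$ its characteristic function at $4^I$ is $\zeta_I/2$. A frequency involving an index $i\ge I$ has modulus at least $\frac23\,4^I$. Hence on $[-4^I/2,4^I/2]$ this characteristic function does not depend on $\zeta_I$.

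Each interval of length $2\pi4^{-i_1}$ has $Q_\zeta$-mass equal to its length. So $\int|\theta|^qg\,dQ_\zeta$ is bounded by an upper Riemann sum for $\int|\theta|^qg$, and is at most $M$ when $i_1$ is large. Let $\Pi$ be the law of

$$dG_\zeta=(1-\sigma)\,d\delta_0+\sigma g\,dQ_\zeta.$$

For $n\in B_j$ with $j$ large, let $I$ be the least integer with $4^I/2\ge2^{j+j_0}$. Then $4^I\le2^{j_0+3}c_n$. Let $\zeta'$ be obtained from $\zeta$ by changing the sign of $\zeta_I$. By Lemma 2 the two laws of the sample differ by at most $C/n$, whereas

$$\|G_\zeta-G_{\zeta'}\|_1\ge4^{-I}\,|G_\zeta^*(4^I)-G_{\zeta'}^*(4^I)|=\sigma4^{-I}.$$

The average risk of any estimator over this pair is therefore at least $\frac12\sigma4^{-I}(1-C/n)$. Averaging over the other signs completes the proof. □
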